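# NONCOOPERATIVE GAMES ON NONCOMPACT SUBLATTICES: INCREASING BEST RESPONSES AND APPROXIMATION TO EQUILIBRIUM POINTS WITHOUT LOWER HEMICONTINUITY

Claude

*Autonomous unpublished manuscript*

A variant of Round–Robin optimization is given for supermodular games with continuous, sup-compact payoffs whose feasible joint strategies form a sublattice of a Euclidean space with a least element. It computes at most two best responses per turn. The resulting sequence is increasing, and it either converges to an equilibrium point or leaves every compact subset of the feasible set. This alternative needs none of the nestedness, compactness and lower hemicontinuity conditions that Flores-Hernández and Montes-de-Oca [5] impose on the feasible sets. Convergence follows for every compact sublattice and for several noncompact classes. In addition, the sublattices with closed sections on which all sup-compact supermodular games have increasing best responses are characterized.

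*Keywords:* supermodular game, shared constraint, increasing best response, Round–Robin optimization, equilibrium point

*Classification:* 91A10

## 1. INTRODUCTION

The subject of this paper is the approximation of equilibrium points in supermodular games with finitely many players. The set $\mathbb K$ of feasible joint strategies is a sublattice of a Euclidean space which need not be closed, bounded, or a product. Payoffs are given on $\mathbb K$ only.

The usual method is Round–Robin optimization: starting from the least element of $\mathbb K$, the players switch in turn to their least best responses. The limit can fail to be an equilibrium point, even for compact $\mathbb K$ and linear payoffs, because a profitable strategy may become feasible only in the limit (Example 4.8).

The method is due to Topkis [14], [15, Section 4.3]. He takes $\mathbb K$ compact and the payoffs continuous, and he excludes this failure by assuming lower hemicontinuity of the feasible sets. Related schemes appear in [1, 17] and, for product sets, in [8, 9, 16]. The closest antecedent is the paper of Flores-Hernández and Montes-de-Oca [5], which allows a noncompact $\mathbb K$ and uses sup-compact payoffs. Its Theorems 3.3, 4.2 and 4.3 successively introduce three conditions for every player:

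- **(H1)** the feasible set increases, or decreases, under inclusion as the strategies of the others increase;
- **(H2)** the set of all strategies of the player is compact;
- **(H3)** the feasible set is lower hemicontinuous in the strategies of the others.

Existence theorems for compact games do not need (H3); see [15, Theorem 4.2.1], [19], and also [18] together with Remark 3.4 below. However, the iterations that reach a fixed point without continuity are transfinite [3]. Among later works, [2] assumes order hemicontinuity of the iterated correspondence, [7] studies improvement paths on product sets, and the procedures of [4, 10] operate on finite sets. Moving feasible sets can be avoided by maximizing a sum of payoffs over all of $\mathbb K$, as in [11], but this requires a joint optimization and payoffs at infeasible points.

The main contribution is Theorem 4.3, which dispenses with (H1)–(H3). In each turn a player makes a *bid*, that is, proposes a lower bound for his own strategy. The others tentatively make the least adjustment that leaves room for it. The adjustment is kept only if it is relatively small and the player's best response then reaches the bid. Suppose that $\mathbb K$ has a least element, the payoffs are continuous and sup-compact, and the bids are dense. Then the sequence increases, and it converges to an exact equilibrium point unless it leaves every compact subset of $\mathbb K$. To the author's knowledge this is new even for compact $\mathbb K$. The theorem also holds under an ordinal complementarity condition. No rate of convergence is claimed, nor that the limit is the least equilibrium point.

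A second contribution concerns [5, Theorem 3.3]. For sup-compact payoffs, (H1) is replaced by a weaker connectivity condition, which is also necessary when the sections of $\mathbb K$ are closed (Theorem 3.1).

Three negative results delimit the main theorem.

- Escape from compact sets can occur under (H1)–(H3). Example 4.10 satisfies all hypotheses of [5, Theorems 4.2 and 4.3] and has no equilibrium point, so the assertion made there that the limit is feasible needs a further condition.
- On a certain closed unbounded $\mathbb K$, no Borel procedure converges to an equilibrium point whenever one exists (Proposition 4.12).
- For payoffs that are only upper semicontinuous, no deterministic procedure based on best responses always succeeds, even on $[0,1]^3$ (Proposition 4.13).

Section 2 treats a single maximization problem. Section 3 applies it to best responses. Section 4 contains the algorithm, the main theorem and the examples.

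## 2. MONOTONE MAXIMIZERS ON A SUBLATTICE

### 2.1. Terminology and a basic lemma

Euclidean spaces carry the componentwise order $\le$, with meet $\wedge$ and join $\vee$. The notation $q\ll c$ means strict inequality in every coordinate, and $\|\cdot\|$ is the $\ell^1$ norm. "Increasing" is understood in the weak sense. A *sublattice* is a set closed under $\wedge$ and $\vee$.

In this section $\mathbb K\subset\mathbb R^p\times\mathbb R^r$ is a nonempty sublattice. A point $(x,a)$ has *parameter* $x$ and *decision* $a$. Put
$$A(x)=\{a:(x,a)\in\mathbb K\},\qquad X=\{x:A(x)\ne\emptyset\}.$$
For $G:\mathbb K\to\mathbb R$, let $A^*(x)$ be the set of maximizers of $G(x,\cdot)$ on $A(x)$. The correspondence $A^*$ is *ascending* if $x\le y$, $a\in A^*(x)$ and $c\in A^*(y)$ imply $a\wedge c\in A^*(x)$ and $a\vee c\in A^*(y)$.

The function $G$ is called:

- *sup-compact* if $\{a\in A(x):G(x,a)\ge s\}$ is compact for all $x\in X$ and $s\in\mathbb R$;
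- *supermodular in the decision* if $G(x,a)+G(x,c)\le G(x,a\wedge c)+G(x,a\vee c)$ for all $a,c\in A(x)$;
- *superadditive* if $G(x,c)-G(x,a)\le G(y,c)-G(y,a)$ whenever $x\le y$, $a\le c$ and $a,c\in A(x)\cap A(y)$.

Finally, $G$ has the *crossing property* if, for all $u=(x,a)$ and $v=(y,c)$ in $\mathbb K$ with $x\le y$,
$$G(u)\ge G(u\wedge v)\ \Longrightarrow\ G(u\vee v)\ge G(v),\tag{1}$$
and the same implication holds with both inequalities strict. This combines the ordinal conditions of Milgrom and Shannon [9] in a form that involves feasible points only. The next lemma is their standard argument.

**Lemma 2.1.** Let $G$ be sup-compact and have the crossing property. Then each $A^*(x)$, $x\in X$, is a nonempty compact sublattice, and $A^*$ is ascending. The least and greatest elements of $A^*(x)$ exist and are increasing in $x$.

*Proof.* The nonempty superlevel sets of $G(x,\cdot)$ are nested and compact, so their intersection $A^*(x)$ is nonempty and compact.

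Let $x\le y$, $a\in A^*(x)$ and $c\in A^*(y)$, and put $u=(x,a)$, $v=(y,c)$. Since $G(u)\ge G(u\wedge v)$, (1) gives $a\vee c\in A^*(y)$. A strict inequality would contradict the optimality of $c$, so $a\wedge c\in A^*(x)$. The case $x=y$ shows that $A^*(x)$ is a sublattice.

Minimizing and maximizing the sum of the coordinates over $A^*(x)$ gives its least and greatest elements. They are increasing because $A^*$ is ascending. □

### 2.2. Increasing maximizers on linked sets

Two points of $\mathbb K$ are *adjacent* if they have the same parameter or the same decision. A *path* is a finite sequence in $\mathbb K$ whose consecutive terms are adjacent. The set $\mathbb K$ is *linked* if any $(x,a),(y,c)\in\mathbb K$ with $x\le y$ and $a\not\le c$ are joined by a path.

The next two lemmas adapt to such sets the telescoping argument used on products in [13].

**Lemma 2.2.** Let $G$ be superadditive and supermodular in the decision. Let $u=(x,a)$ and $v=(y,c)$ be points of $\mathbb K$ with $x\le y$, and put $\Delta(w)=G(w\vee u)-G(w)$. If $w,w'\in\mathbb K$ are adjacent and $u\wedge v\le w\le w'\le v$, then $\Delta(w)\le\Delta(w')$.

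*Proof.* Write $w=(s,d)$ and $w'=(s',d')$. Since $x\le s\le s'$, the feasible points $w\vee u$ and $w'\vee u$ are $(s,d\vee a)$ and $(s',d'\vee a)$.

If $d=d'$, the claim is superadditivity for the decisions $d\le d\vee a$. If $s=s'$, note that $a\wedge d'\le a\wedge c\le d$. Hence $(d\vee a)\wedge d'=d$ and $(d\vee a)\vee d'=d'\vee a$, and the claim is supermodularity. □

Observe that the inequality $\Delta(u\wedge v)\le\Delta(v)$ reads
$$G(u)-G(u\wedge v)\le G(u\vee v)-G(v).\tag{2}$$
It implies both forms of (1).

**Lemma 2.3.**

a) If $\mathbb K$ is linked, every $G$ that is superadditive and supermodular in the decision has the crossing property.

b) $\mathbb K$ is linked if $A(\cdot)$ is increasing or decreasing under inclusion, or if $r=1$.

c) Suppose that the sets $A(x)$ are closed and $\mathbb K$ is not linked. Then there is a sup-compact $G$, superadditive and supermodular in the decision, for which $A^*$ has no increasing selection.

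*Proof.* Throughout, $u=(x,a)$ and $v=(y,c)$ are points of $\mathbb K$ with $x\le y$.

a) If $a\le c$, both sides of (2) vanish. Otherwise take a path $u=w^0,\dots,w^h=v$ and put $t^k=v\wedge(w^0\vee\dots\vee w^k)$. These points of $\mathbb K$ increase from $u\wedge v$ to $v$. If $w^k$ and $w^{k+1}$ share their parameter, or their decision, then so do $t^k$ and $t^{k+1}$. Repeated use of Lemma 2.2 gives (2).

b) Let $a\not\le c$. A feasible point adjacent to both $u$ and $v$ is $(y,a)$ in the increasing case and $(x,c)$ in the decreasing case. If $r=1$, then $u\vee v=(y,a)$ is such a point.

c) Choose $u,v$ with $a\not\le c$ that are not joined by a path. Let $E$ be the set of points joined to $u$, and define
$$G(s,d)=\begin{cases}-\|d-a\|,&(s,d)\in E,\\ -\|d-c\|,&(s,d)\in\mathbb K\setminus E.\end{cases}$$
Each section $\{s\}\times A(s)$ lies entirely inside or entirely outside $E$. The same is true of the four points in the definition of superadditivity. Hence the superadditivity and supermodularity inequalities hold with equality. The sections are closed, so $G$ is sup-compact. Finally, $A^*(x)=\{a\}$ and $A^*(y)=\{c\}$. □

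### 2.3. Maximizers along an increasing sequence

For $q\in\mathbb R^r$ define the *threshold*
$$\lambda(q)=\inf\{x:(x,a)\in\mathbb K\text{ for some }a\ge q\}\in[-\infty,\infty]^p.$$
The infimum is taken coordinatewise, with $\inf\emptyset=+\infty$. The function $\lambda$ is increasing.

The following lemma takes the place of lower hemicontinuity. When $x^k$ increases to $\bar x$, the maximizers at $x^k$ may stay far from those at $\bar x$. Raising $x^k$ to a suitable threshold repairs this, and a whole open set of vectors $q$ provides such a threshold.

**Lemma 2.4.** Let $G$ be continuous, sup-compact and have the crossing property. Let $b(x)$ be the least element of $A^*(x)$. Suppose that $(x^k,a^k)$ is an increasing sequence in $\mathbb K$ with $a^k\le b(x^k)$, and that it converges to $(\bar x,\bar a)\in\mathbb K$. Put $c=b(\bar x)$.

Then there are a nonempty open set $U\subset\{q:q\le c\}$, an integer $k_0$, and points $z^k\in X$, $k\ge k_0$, such that $z^k\to\bar x$, $b(z^k)\to c$, and
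$$x^k\vee\lambda(q)=z^k,\qquad b(z^k)\ge q\qquad\text{for all }q\in U,\ k\ge k_0.\tag{3}$$

*Proof.* By Lemma 2.1, $b$ is increasing. In particular $a^k\le b(x^k)\le c$.

*Step 1: definition of $z^k$.* Since $(\bar x,c)\in\mathbb K$, one has $\lambda(q)\le\bar x$ for $q\le c$. Let $J$ be the set of coordinates $l$ such that $\lambda_l(q)=\bar x_l$ for some $q\ll c$. Choose one such $q$ for each $l\in J$ and let $q^0$ be their join. If $J=\emptyset$, take any $q^0\ll c$. Then $q^0\ll c$, and for $q^0\le q\ll c$,
$$\lambda_l(q)=\bar x_l\quad(l\in J),\qquad\lambda_l(q)<\bar x_l\quad(l\notin J).\tag{4}$$
Put $z^k_l=\bar x_l$ for $l\in J$ and $z^k_l=x^k_l$ for $l\notin J$. Then $z^k\ge x^k$, and $z^k$ increases to $\bar x$.

*Step 2: feasible decisions at $z^k$.* Fix $q$ with $q^0\le q\ll c$. By (4), for each $l\notin J$ there is a point of $\mathbb K$ whose decision is at least $q$ and whose parameter has $l$th coordinate below $\bar x_l$. Let $(s,d)\in\mathbb K$ be the meet of these finitely many points and $(\bar x,c)$. Then $q\le d\le c$ and $\lambda(q)\le s\le\bar x$. Consequently $s_l=\bar x_l$ for $l\in J$, while $s_l<\bar x_l$ for $l\notin J$.

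For all large $k$ it follows that $x^k\vee s=z^k$, and therefore
$$(z^k,a^k\vee d)=(x^k,a^k)\vee(s,d)\in\mathbb K,\qquad q\le a^k\vee d\le c.\tag{5}$$
For the same $k$, (4) and the inequality $\lambda(q')\le s$ give
$$x^k\vee\lambda(q')=z^k\qquad\text{whenever }q^0\le q'\le q.\tag{6}$$
The vector $q$ can be taken arbitrarily close to $c$. Thus (5) shows that $z^k\in X$ for large $k$, and that the distance from $c$ to $A(z^k)$ tends to zero. Choose $d^k\in A(z^k)$ with $d^k\to c$.

*Step 3: convergence of the maximizers.* For large $k$ put $b^k=b(z^k)$. This sequence increases and satisfies $a^k\le b^k\le c$. It therefore has a limit $\beta$ with $\bar a\le\beta\le c$.

Apply (1) to $u=(z^k,b^k)$ and $v=(\bar x,\bar a)$. The premise holds by the optimality of $b^k$, so
$$G(\bar x,b^k\vee\bar a)\ge G(\bar x,\bar a).$$
By sup-compactness, $\beta=\lim(b^k\vee\bar a)$ belongs to $A(\bar x)$. Continuity now gives
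$$G(\bar x,\beta)=\lim G(z^k,b^k)\ge\lim G(z^k,d^k)=G(\bar x,c).$$
So $\beta\in A^*(\bar x)$. As $\beta\le c$ and $c$ is the least maximizer, $\beta=c$.

*Step 4: the open set.* Choose $q^1$ with $q^0\ll q^1\ll c$, and put $U=\{q:q^0\ll q\ll q^1\}$. For large $k$, (6) holds with $q=q^1$, and $b^k\ge q^1$. This proves (3). □

## 3. INCREASING BEST RESPONSES WITHOUT NESTED FEASIBLE SETS

### 3.1. Games with a shared constraint

A game $(N,\mathbb K,\{f_i:i\in N\})$ has players $N=\{1,\dots,n\}$ with $n\ge2$, a nonempty set $\mathbb K\subset\mathbb R^{m_1}\times\dots\times\mathbb R^{m_n}$, and payoffs $f_i:\mathbb K\to\mathbb R$. Here $\mathbb K$ is always a sublattice.

The notation follows [5]. The vector $x_{-i}$ lists the strategies of the players other than $i$. Their projection of $\mathbb K$ is $X_{-i}$, and $A_i(x_{-i})=\{a:(x_{-i},a)\in\mathbb K\}$. The *best responses* $A_i^*(x_{-i})$ are the maximizers of $f_i(x_{-i},\cdot)$ on this section. A point $x\in\mathbb K$ is an *equilibrium point* if $x_i\in A_i^*(x_{-i})$ for all $i$.

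The notions of Section 2 are applied to player $i$ with parameter $x_{-i}$ and decision $x_i$. The game is *supermodular* if every $f_i$ is superadditive and supermodular in $x_i$. This is the definition of [5].

### 3.2. Increasing best responses for player $i$

**Theorem 3.1.** Fix a player $i$. Let $\mathcal F_i$ be the class of sup-compact functions on $\mathbb K$ that are superadditive and supermodular in $x_i$.

i) Suppose that $\mathbb K$ is linked for $i$ and $f_i\in\mathcal F_i$. Then the sets $A_i^*(x_{-i})$ are nonempty compact sublattices, $A_i^*$ is ascending, and the least and greatest best responses are increasing.

ii) $\mathbb K$ is linked for $i$ if (H1) holds for $i$, or if $m_i=1$.

iii) Suppose that the sets $A_i(x_{-i})$ are closed and that every $f_i\in\mathcal F_i$ admits an increasing selection of best responses. Then $\mathbb K$ is linked for $i$.

*Proof.* Part i) follows from Lemmas 2.3 a) and 2.1. Parts ii) and iii) are Lemma 2.3 b) and c). □

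When $\mathbb K$ is not linked, continuous payoffs still have increasing best responses on a part of $\mathbb K$, and this suffices for the algorithm. Suppose that $\mathbb K$ has a least element $S$. Call $E\subset\mathbb K$ *stable* if:

1. $S\in E$;
2. $y'\in E$ whenever $y\in E$, $y\le y'\in\mathbb K$, and $y,y'$ differ in the strategy of at most one player;
3. $E$ contains every point of $\mathbb K$ that is the limit of an increasing sequence in $E$.

Let $\mathbb K_0$ be the intersection of all stable sets. It is stable, and it does not depend on the payoffs.

**Theorem 3.2.** Suppose that $\mathbb K$ has a least element.

i) $\mathbb K_0$ is a sublattice. If $y\in\mathbb K_0$, $w\in\mathbb K$ and $w_{-i}=y_{-i}$ for some $i$, then $w\in\mathbb K_0$.

ii) If the game is supermodular and its payoffs are continuous, then each $f_i$ has the crossing property on $\mathbb K_0$.

*Proof.* i) For $w\in\mathbb K$, consider the maps $y\mapsto y\wedge w$ and $y\mapsto y\vee w$ of $\mathbb K$ into itself. They are continuous and increasing, and they act on each player's strategy separately.

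It follows that $\{y\in\mathbb K:y\wedge w\in\mathbb K_0\}$ is stable for every $w\in\mathbb K$. Likewise $\{y\in\mathbb K:y\vee w\in\mathbb K_0\}$ is stable for every $w\in\mathbb K_0$. Both sets therefore contain $\mathbb K_0$, which is thus a sublattice. In the second assertion, $y\wedge w\in\mathbb K_0$ by what was just shown, and property 2 gives $w\in\mathbb K_0$.

ii) Let $u,v\in\mathbb K_0$ with $u_{-i}\le v_{-i}$. Define $\Delta$ as in Lemma 2.2 with $G=f_i$, and put $\pi(y)=v\wedge(u\vee y)$. Then $u\wedge v\le\pi(y)\le v$. Consider
$$E=\{y\in\mathbb K:\Delta(\pi(y))\ge\Delta(u\wedge v)\}.$$
Property 1 holds because $\pi(S)=u\wedge v$. If $y\le y'$ differ for at most one player, then $\pi(y)\le\pi(y')$ are adjacent for player $i$, so Lemma 2.2 gives property 2. Property 3 follows from the continuity of $\Delta\circ\pi$ on $\mathbb K$.

Hence $E$ is stable and $v\in E$. Since $\pi(v)=v$, this is (2). □

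### 3.3. Example

**Example 3.3.** Player 1 chooses $(a_1,a_2)\in\{0,1\}^2$ and player 2 chooses $t\in\{0,1\}$, subject to $a_2=t$. The payoffs are $f_1=a_1(1-2t)$ and $f_2=0$.

All sections are chains, and the two sections of player 1 are disjoint, so the game is supermodular. However, $A_1^*(0)=\{(1,0)\}$ and $A_1^*(1)=\{(0,1)\}$. The only equilibrium points are $((1,0),0)$ and $((0,1),1)$, and they are incomparable. The set $\mathbb K_0$ consists of the points with $t=0$.

**Remark 3.4.** Thus (H1) cannot simply be deleted from [5, Theorem 3.3]. The definitions in the June 2024 version of [18] also involve feasible points only, so the example contradicts Lemma 4.6 and the lattice assertion of Theorem 4.2 as stated there. The difficulty does not arise when the complementarity conditions hold on a product of lattices containing $\mathbb K$.

## 4. AN ALGORITHM TO APPROXIMATE AN EQUILIBRIUM POINT

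### 4.1. Round–Robin optimization with bids

**Assumption 4.1.** The sublattice $\mathbb K$ has a least element $S$, and every $f_i$ is continuous on $\mathbb K$ and sup-compact. In addition, one of the following holds:

(A) the game is supermodular, in which case $L:=\mathbb K_0$;

(B) every $f_i$ has the crossing property on $\mathbb K$, in which case $L:=\mathbb K$.

Case (A) places no further condition on $\mathbb K$. Case (B) avoids the construction of $\mathbb K_0$. By Lemma 2.3 it includes all supermodular games with scalar strategies or with (H1). It also includes restrictions to $\mathbb K$ of payoffs that are quasisupermodular and single crossing, in the sense of [9], on a product of lattices: applying these two conditions in succession gives (1).

In both cases $L$ is a sublattice containing $S$, and its nonempty sections are full sections of $\mathbb K$. It contains the limits in $\mathbb K$ of its increasing sequences, and the payoffs have the crossing property on it.

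Let $L_{-i}$ be the projection of $L$ on the players other than $i$. By Lemma 2.1, the least best response $b_i$ exists and is increasing on $L_{-i}$. Define the thresholds
$$\lambda_i(q)=\inf\{w_{-i}:w\in L,\ w_i\ge q\},\qquad q\in\mathbb R^{m_i}.$$
They are determined by $L$ alone, and the algorithm treats them and $L$ as known.

**Algorithm 4.2.** Fix $\varepsilon\ge0$ and, for each player $i$, a sequence of bids $q_i^0,q_i^1,\dots$ in $\mathbb R^{m_i}$. Put $x^{0,0}=S$. In round $k=0,1,\dots$, perform the following turn for $i=1,\dots,n$, writing $x=x^{k,i-1}$ and $q=q_i^k$.

a) Form $z=x_{-i}\vee\lambda_i(q)$.

b) Accept the bid if
$$z\in L_{-i},\qquad b_i(z)\ge q,\qquad\|z-x_{-i}\|\le\varepsilon\,\|b_i(z)-x_i\|.\tag{7}$$

c) If the bid is accepted, put $x^{k,i}=(z,b_i(z))$. Otherwise put $x^{k,i}=(x_{-i},b_i(x_{-i}))$.

At the end of the round put $x^{k+1,0}=x^{k,n}$.

The bids are *dense* if $\{q_i^k:k\ge0\}$ is dense in $\mathbb R^{m_i}$ for each $i$. An enumeration of the rational vectors serves for every game. Independent standard Gaussian bids are dense with probability one.

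**Theorem 4.3.** Under Assumption 4.1, Algorithm 4.2 has the following properties.

a) The sequence $x^{k,i}$ lies in $L$ and increases at every turn. Up to any of its terms $x$, the total displacement of players outside their own turns is at most $\varepsilon\|x-S\|$.

b) A joint strategy that results from $n$ consecutive turns is an equilibrium point.

c) If $\varepsilon>0$ and the bids are dense, then either the sequence converges to an equilibrium point, or it eventually stays outside each compact subset of $\mathbb K$.

*Proof.* a) Call $x\in L$ a *lower point* if $x_j\le b_j(x_{-j})$ for all $j$. Such points are familiar from Tarski's argument [12]. The point $S$ is a lower point.

Suppose that a turn of player $i$, with bid $q$, leads from a lower point $x$ to $y$. By construction $y\in L$, $y_{-i}\ge x_{-i}$, and
$$y_i=b_i(y_{-i})\ge b_i(x_{-i})\ge x_i.$$
Thus $y\ge x$. To see that $y$ is a lower point, fix $j\ne i$ and put $w=(y_{-j},b_j(y_{-j}))\in L$. Then
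$$w_j\ge b_j(x_{-j})\ge x_j.$$
If the bid was rejected, $y_j=x_j\le w_j$. If it was accepted, then $w_i=y_i\ge q$, so $w_{-i}\ge\lambda_i(q)$ by the definition of the threshold. Hence
$$w_j\ge x_j\vee(\lambda_i(q))_j=y_j,$$
where $(\lambda_i(q))_j$ is the block of player $j$. In other words, once the bid is met, the shared constraint prevents player $j$ from undoing the adjustment.

By induction, all terms are lower points and the sequence increases. By (7), every turn satisfies $\|y_{-i}-x_{-i}\|\le\varepsilon\|y-x\|$. The $\ell^1$ norm is additive along an increasing sequence, so summation gives the stated bound.

b) After a turn of player $i$, his strategy is a best response to those of the others. Any $n$ consecutive turns include one turn of each player.

c) Suppose that the sequence visits some compact subset of $\mathbb K$ infinitely often. Then a subsequence converges in $\mathbb K$. By monotonicity the whole sequence converges to a point $\bar x\in\mathbb K$, and so $\bar x\in L$.

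Fix $i$, put $c=b_i(\bar x_{-i})$, and suppose that $c\ne\bar x_i$. Apply Lemma 2.4 to $f_i$ on $L$ and to the lower points $x^{k,i-1}$, $k\ge0$. Let $U$, $k_0$ and $z^k$ be as in that lemma. Then
$$\|z^k-x^{k,i-1}_{-i}\|\to0,\qquad\|b_i(z^k)-x_i^{k,i-1}\|\to\|c-\bar x_i\|>0.$$

By density, $q_i^k\in U$ for infinitely many $k$. For all large such $k$, (3) shows that step a) produces $z^k$ and that the first two conditions in (7) hold. The third holds by the limits just displayed, since $\varepsilon>0$. These bids are therefore accepted, and $x_i^{k,i}=b_i(z^k)$ for infinitely many $k$. Passing to the limit gives $\bar x_i=c$, a contradiction.

Hence $\bar x_i=b_i(\bar x_{-i})$ for every $i$. The sections of $L$ through $\bar x$ are those of $\mathbb K$, so $\bar x$ is an equilibrium point of the original game. □

**Corollary 4.4.** Let Assumption 4.1 hold, let $\varepsilon>0$, and let the bids be dense. The algorithm converges to an equilibrium point in each of the following cases.

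a) $\mathbb K$ is compact.

b) $\mathbb K$ is closed, and there are $\alpha\in[0,1)$ and $M$ such that $\|b_i(z)\|_\infty\le\alpha\|z\|_\infty+M$ for all $i$ and $z\in L_{-i}$.

c) For all players $j$ with at most one exception, $A_j(\cdot)$ is decreasing under inclusion and $A_j(S_{-j})$ is compact.

d) $\mathbb K$ is closed, some $y\in L$ satisfies $b_i(y_{-i})\le y_i$ for all $i$, and each bid $q_i^k$ is replaced by $q_i^k\wedge y_i$.

For closed $\mathbb K$, a point $y$ as in d) exists if and only if $L$ contains an equilibrium point.

*Proof.* Part a) is immediate. In b), every lower point satisfies
$$\|x\|_\infty\le\max\{\|S\|_\infty,\ \alpha\|x\|_\infty+M\},$$
so the sequence stays in a compact subset of $\mathbb K$.

c) Let $i$ be the exceptional player, or any player if there is none. For $j\ne i$, the strategies $x_j^{k,i}$ lie in $A_j(S_{-j})$ and increase to some $\bar x_j$ in this set. The points $(S_{-j},\bar x_j)$ belong to $L$, and so does their join $v=(\bar x_{-i},S_i)$.

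Apply (1) with $u=x^{k,i}$, whose $i$th component is a best response. This gives $f_i(\bar x_{-i},x_i^{k,i})\ge f_i(v)$. By sup-compactness, $x_i^{k,i}$ converges to a point of $A_i(\bar x_{-i})$. The sequence thus converges in $\mathbb K$, and Theorem 4.3 c) applies.

d) If $q\le y_i$, then $\lambda_i(q)\le y_{-i}$. If $z\in L_{-i}$ and $z\le y_{-i}$, then $b_i(z)\le y_i$. By induction all terms are at most $y$, so they converge to some $\bar x\le y$ in $\mathbb K$.

In the proof of Theorem 4.3 c), every $q\in U$ now satisfies $q\le c\le y_i$. Bids in $U$ are therefore unaffected by the truncation, and that proof applies unchanged.

Finally, any equilibrium point in $L$ can serve as $y$. □

**Remark 4.5.** For $\varepsilon=0$ the bids have no effect, and the algorithm is that of [5, 14]. Its sequence increases by Theorem 4.3 a), without (H1) or (H2).

Under (H3), a limit $\bar x\in\mathbb K$ is an equilibrium point by Topkis's argument. Indeed, any $a\in A_i(\bar x_{-i})$ is a limit of points $a^k\in A_i(x_{-i}^{k,i})$, and $f_i(x_{-i}^{k,i},a^k)\le f_i(x^{k,i})$.

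The proofs of convergence in $\mathbb K$ in Corollary 4.4 a) and c) do not use $\varepsilon>0$. These two cases cover all two-player games satisfying Assumption 4.1, (H1) and (H2). If one player has decreasing sections, c) applies. If both have increasing sections, then $(a_1,S_2)$ and $(S_1,a_2)$ are feasible for all strategies $a_1,a_2$, so $\mathbb K$ is a compact product.

### 4.2. Examples

In the examples, strategies are scalar and $L=\mathbb K$. Algorithm 4.2 is run with dense bids and $\varepsilon>0$. The *classical algorithm* is the case $\varepsilon=0$.

**Example 4.6.** Let $\mathbb K=[0,1]^2\cup[1,\infty)^2$ and, for $\{i,j\}=\{1,2\}$,
$$f_i(x)=2\max\{x_i-1,0\}-\Bigl(x_i-\frac{1+x_j}{2}\Bigr)^2.$$

**Lemma 4.7.** In Example 4.6, (H1), (H2) and (H3) all fail. The classical algorithm converges to $(1,1)$, whereas Algorithm 4.2 converges to the unique equilibrium point $(3,3)$.

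*Proof.* The section $A_i(t)$ is $[0,1]$ for $t<1$, $[0,\infty)$ for $t=1$, and $[1,\infty)$ for $t>1$. This violates the three conditions. The payoffs are continuous and sup-compact. Their only cross term is $x_ix_j$, so they are superadditive.

Direct maximization gives $b_i(t)=(1+t)/2$ for $t<1$ and $b_i(t)=(3+t)/2$ for $t\ge1$, and these best responses are unique. This determines the classical limit and the equilibrium point. Corollary 4.4 b) completes the proof. □

The next example shows that restarting the classical algorithm from its limit is not an adequate substitute for bids.

**Example 4.8.** Let $W\subset[0,1]$ be closed, well ordered by $<$, and contain $0$ and $1$. For $t<1$ put $t^+=\min\{w\in W:w>t\}$ and $\varphi(t)=(t+t^+)/2$. Put $\varphi(1)=1$. Let
$$\mathbb K=\{x\in[0,1]^2:x_1\le\varphi(x_2),\ x_2\le\varphi(x_1)\},\qquad f_i(x)=x_i.$$

**Lemma 4.9.** In Example 4.8, Algorithm 4.2 converges to the unique equilibrium point $(1,1)$. The classical algorithm started at $(w,w)$, $w\in W\setminus\{1\}$, converges to $(w^+,w^+)$. For suitable $W$, the number of transfinite restarts it needs exceeds any prescribed countable ordinal.

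*Proof.* The function $\varphi$ is increasing and right-continuous, so $\mathbb K$ is a compact sublattice. The unique best response to $t$ is $\varphi(t)$, and $\varphi(t)>t$ for $t<1$. Hence $(1,1)$ is the only equilibrium point, and Corollary 4.4 a) applies.

On $[w,w^+)$ the map $\varphi$ halves the distance to $w^+$. Successive restarts, with suprema taken at limit stages, therefore pass through every $(w,w)$, $w\in W$. Closed well-ordered subsets of $[0,1]$ have arbitrarily large countable order types. □

**Example 4.10.** For $x\in[0,1]^4$ put $\sigma=1-\max\{x_1,x_2\}$ and $\tau=\min\{x_3,x_4\}$. Let $\mathbb K=\{x\in[0,1]^4:\sigma+\tau>0\}$, and
$$f_i(x)=x_i-\frac{(1-x_j)^2}{4(1-x_i+\tau)}\quad\text{for }\{i,j\}=\{1,2\},$$
$$f_i(x)=-x_i-\frac{x_j^2}{4(x_i+\sigma)}\quad\text{for }\{i,j\}=\{3,4\}.$$

**Lemma 4.11.** Example 4.10 is a supermodular game satisfying Assumption 4.1 and (H1)–(H3). It has no equilibrium point.

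*Proof.* The set $\mathbb K$ is defined by the conditions $(x_i,x_j)\ne(1,0)$ for $i\in\{1,2\}$ and $j\in\{3,4\}$. Each defines a sublattice of the cube, and $0\in\mathbb K$. The denominators are at least $\sigma+\tau>0$, so the payoffs are continuous.

A nonempty section of player 1 is $[0,1]$ if $\tau>0$ and $[0,1)$ if $\tau=0$. In the latter case $x_2<1$, so $f_1\to-\infty$ as $x_1\to1$. A nonempty section of player 3 is $[0,1]$ if $\sigma>0$ and $(0,1]$ if $\sigma=0$. In the latter case $x_4>0$, so $f_3\to-\infty$ as $x_3\to0$. Players 2 and 4 are symmetric to these. This gives sup-compactness, (H1) and (H2). All nonempty sections contain $(0,1)$, which gives (H3).

The derivatives
$$\frac{\partial f_1}{\partial x_1}=1-\frac{(1-x_2)^2}{4(1-x_1+\tau)^2},\qquad\frac{\partial f_3}{\partial x_3}=-1+\frac{x_4^2}{4(x_3+\sigma)^2}$$
increase in the strategies of the other players, so the game is supermodular. The best responses satisfy
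$$1-x_1=\max\{0,(1-x_2)/2-\tau\},\qquad x_3=\max\{0,x_4/2-\sigma\},$$
and symmetrically for players 2 and 4. At an equilibrium point, therefore,
$$1-x_1\le\frac{1-x_2}{2}\le\frac{1-x_1}{4},\qquad x_3\le\frac{x_4}{2}\le\frac{x_3}{4}.$$
This forces $x=(1,1,0,0)$, which is not in $\mathbb K$. □

In this example the classical algorithm converges to $(1,1,0,0)$, contrary to the feasibility assertion of [5, Theorem 4.2 a)].

### 4.3. Limits to approximation

Theorem 4.3 does not assert that the sequence escapes only when there is no equilibrium point. The next result shows that no Borel procedure has that guarantee.

Let $C$ be the Cantor set, and let $\mathcal C$ be the space of its nonempty compact subsets with the Hausdorff metric. The following theorem of Hurewicz will be used [6, Section 27]: if $Q$ is a countable dense subset of $C$, then $\{F\in\mathcal C:F\subset Q\}$ is not Borel.

**Proposition 4.12.** There is a closed sublattice $\mathbb K\subset[0,\infty)^2$ on which, for each $F\in\mathcal C$, the payoffs
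$$f_1(x)=x_1,\qquad f_2(x)=-\bigl(x_2-x_1-\operatorname{dist}(x_1,F)\bigr)^2$$
define a supermodular game satisfying Assumption 4.1, and for which the following holds. There are no Borel maps $\xi^k:\mathcal C\to\mathbb R^2$, $k\ge0$, such that $\xi^k(F)$ converges to an equilibrium point whenever the game for $F$ has one.

*Proof.* Let $Q$ be the set of points of $C$ that are isolated from the right. It is countable and dense in $C$. For $t\ge0$ put
$$\psi(t)=\inf\{s\in C\cup\mathbb N:s>t\}.$$
This function is increasing and right-continuous. Moreover $\psi(t)\ge t$, with equality exactly on $C\setminus Q$. Hence $\mathbb K=\{x\in[0,\infty)^2:x_1\le\psi(x_2)\}$ is a closed sublattice with least element $0$.

The payoffs are continuous and sup-compact. The game is supermodular because $t+\operatorname{dist}(t,F)$ increases in $t$. The unique best responses are $\psi(x_2)\ge x_2$ and $x_1+\operatorname{dist}(x_1,F)\ge x_1$. So the equilibrium points are exactly the points $(t,t)$ with $t\in F\setminus Q$.

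If the maps $\xi^k$ existed, then $\{F:F\not\subset Q\}$ would be the set of $F$ for which $\xi^k(F)$ converges to some $(t,t)$ with $t\in F$ and $t\notin Q$. This set is Borel, since the relation $t\in F$ is closed. That contradicts Hurewicz's theorem. □

Finally, continuity of the payoffs cannot be weakened to upper semicontinuity. A *best-response procedure* asks for a sequence of sets $A_i^*(x_{-i})$ and outputs a point after each answer. Each question and each output is an arbitrary function of the preceding answers. For fixed $L$, $\varepsilon$ and bids, Algorithm 4.2 is such a procedure.

**Proposition 4.13.** For every best-response procedure there is a three-player supermodular game on $[0,1]^3$, with jointly upper semicontinuous payoffs and a unique equilibrium point, for which the outputs do not converge to that point.

*Proof.* For each irrational $\theta\in(0,1)$ fix rational sequences $0=l_0<l_1<\cdots$ and $1=r_0>r_1>\cdots$ converging to $\theta$. Define
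$$h=l_{k+1}\text{ on }[l_k,l_{k+1}),\qquad h=r_{k+2}\text{ on }[r_{k+1},r_k),\qquad h(1)=r_1,\qquad h(\theta)=\theta.$$
Then $h$ is increasing and right-continuous, hence upper semicontinuous. For $t\ne\theta$, the value $h(t)$ is rational and $|h(t)-\theta|<|t-\theta|$.

For $\gamma\in[0,1]$ let $f_1=2x_1h(x_2)-x_1^2$, $f_2=2x_2h(x_1)-x_2^2$, and
$$f_3=\begin{cases}-2x_3,&x_1<\theta,\\ 3-(x_3-\gamma)^2,&x_1=\theta,\\ 2x_3,&x_1>\theta.\end{cases}$$
These payoffs are upper semicontinuous. Each $\partial f_i/\partial x_i$ increases in the other strategies, so the game is supermodular. The best responses of players 1 and 2 are $h(x_2)$ and $h(x_1)$. That of player 3 is $0$, $\gamma$ or $1$ in the three cases. Thus the only equilibrium point is $(\theta,\theta,\gamma)$.

The procedure can ask only countably many questions after finite strings of rational answers. Choose an irrational $\theta$ that is not a coordinate of any of them. By induction, every answer actually received is rational and independent of $\gamma$. The outputs are then independent of $\gamma$, so they converge to $(\theta,\theta,\gamma)$ for at most one value of $\gamma$. □
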